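# A Short Proof of the Validity of Overidentification Tests in Shift-Share Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof that the bootstrap overidentification test of Hahn, Kuersteiner, Santos and Willigrod (2024) has correct asymptotic size when there are many moment restrictions. The original proof rests on high dimensional central limit and bootstrap theorems. We replace them with one comparison inequality, obtained by differentiating a logit probability along an interpolation whose threshold moves at constant speed. The same inequality handles the test statistic, the empirical bootstrap, and every sub-Gaussian multiplier bootstrap. We recover (i) the unconditional and (ii) the almost sure conditional size result, under the original growth condition and with a finite sample bound. No limit theorem is cited.

## 1 Introduction

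A Bartik instrument is the inner product of a vector of unit level shares and a vector of aggregate shocks. Its exogeneity may be attributed to the shares (Goldsmith-Pinkham et al., 2020) or to the shocks (Adão et al., 2019; Borusyak et al., 2022). Either choice overidentifies a homogeneous effects model, often with more restrictions than independent observations. Hahn, Kuersteiner, Santos and Willigrod (2024, henceforth HKSW) test these restrictions by comparing the largest sample moment with a bootstrap critical value.

We take the main theorem of HKSW to be the validity of this test. It is their Proposition 4.1, stated in full as their Lemma A.5.1. With $q$ moments, $b$ effective observations and tail scale $B_n$, it requires $B_n^2\log^5(qb)/b\to0$ and leaves the correlation among moments unrestricted. Their results on heterogeneous effects and long panels are logically separate, and we do not revisit them.

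The difficult part of the proof in HKSW is imported from Chernozhukov, Chetverikov, Kato and Koike (2022, henceforth CCKK). It consists of a Gaussian approximation, two bootstrap approximations and an anti-concentration inequality. Behind the approximations lie an iterated randomized Lindeberg argument, auxiliary multipliers that match third moments, and Stein kernels. Sharper rates have since been obtained by much longer arguments (CCKK, 2026; He and Cheng, 2026; Lopes and Masini, 2026).

Our proof starts from the fact that the higher derivatives of a logit probability are bounded by its own gradient. When a sum is interpolated with a Gaussian vector, the error is therefore bounded by a multiple of the effect of moving the threshold, up to a negligible term. Moving the threshold at a suitable constant speed absorbs the error, so we never need to estimate its size.

The ingredients have precedents. The interpolation goes back to Slepian (1962), and Chatterjee (2005) and Chernozhukov et al. (2013) combine it with a smooth maximum. Cancelling the third order term by exchangeability is an idea of Fang and Koike (2021, 2022), also used in Lemma A.1 of CCKK (2022). The closest earlier argument is the proof of Theorem 2(ii) in CCKK (2026). It combines the logit smoother of McFadden (1989) with the same interpolation and the same trapezoidal identity that we use. Deng and Zhang (2020) separate comparison at shifted thresholds from anti-concentration. Thresholds that move along an interpolation appear in Appendix B of arXiv:2612.47154, which follows Gao and Zhang (2026). He and Cheng (2026) also absorb errors into a term of known sign.

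Our contribution is to combine these devices into one short inequality that suffices for the whole theorem. The logit argument of CCKK (2026) is for matching covariances and treats large increments with Bennett's inequality. Gao and Zhang use two successive interpolations. (For these two proofs we rely on the account in Section 1.4 of CCKK, 2026.) We use one path and admit unequal covariances and unbounded summands from the start. As a result, the bootstrap needs no approximation theory of its own.

Section 2 states the theorem, Section 3 presents the comparison inequality, and Section 4 summarizes what has been simplified. All proofs are in the Appendix.

## 2 Overidentification Tests

Throughout, $\|\cdot\|$ is the largest absolute entry of a vector or matrix, and $\langle A,B\rangle\equiv\sum_{j,k}A_{jk}B_{jk}$. Inequalities between vectors hold coordinatewise. A scalar added to a vector is added to every coordinate.

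### 2.1 The Test

Let $\hat M_n\in\mathbb R^q$ be the vector of moment functions, evaluated at estimated parameters and summed over the sample. Under the null hypothesis it is close to a sum of influence functions $\psi_1,\dots,\psi_b$, for which we have estimates $\hat\psi_i$. Both $q\ge2$ and $b$ may depend on $n$. For example, $b$ may count clusters or shocks. Given bootstrap weights $\omega_i$ and a level $\alpha\in(0,1)$, set

$$
T_n\equiv\|\hat M_n\|,\qquad
T_n^*\equiv\Big\|\sum_{i=1}^b\omega_i\Big(\hat\psi_i-\frac1b\sum_{k=1}^b\hat\psi_k\Big)\Big\|,
$$

$$
\hat c_n\equiv\inf\{c:P(T_n^*\le c\mid\mathcal D_n)\ge1-\alpha\}.
$$

The test rejects when $T_n>\hat c_n$. We write $\mathcal G_n$ for the $\sigma$-field held fixed by the identification strategy. The data, the $\psi_i$ and the $\hat\psi_i$ are measurable with respect to $\mathcal D_n\supseteq\mathcal G_n$.

**Assumption 2.1.** *Given $\mathcal G_n$, the $\psi_i$ are independent with mean zero. There are constants $\underline\sigma,\bar\sigma>0$ and a $\mathcal G_n$-measurable $B_n\in[1,\infty)$ such that, almost surely, for all $i$ and $j$,*

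$$
E\big[e^{|\psi_{ij}|/B_n}\mid\mathcal G_n\big]\le2,\qquad
\frac1b\sum_{k=1}^bE[\psi_{kj}^2\mid\mathcal G_n]\ge\underline\sigma^2,\qquad
\frac1b\sum_{k=1}^bE[\psi_{kj}^4\mid\mathcal G_n]\le\bar\sigma^2B_n^2 .
$$

**Assumption 2.2.** *The weights are independent of $\mathcal D_n$. They are either (i) multinomial with $b$ trials and equal probabilities, or (ii) i.i.d. with variance one and $E[\exp((\omega_i-E\omega_i)^2/K^2)]\le2$ for a constant $K\ge1$. In case (i) we set $K=1$.*

Let $e_i\equiv\hat\psi_i-\psi_i$, with average $\bar e$. As in HKSW, the two linearization errors are measured by

$$
\begin{aligned}
r_{1n}(\eta)&\equiv P\Big(\big\|\hat M_n-\textstyle\sum_i\psi_i\big\|>\eta\sqrt{b/\log q}\ \Big|\ \mathcal G_n\Big),\\
r_{2n}(\eta)&\equiv P\Big(\big\|\textstyle\sum_i\omega_i(e_i-\bar e)\big\|>\eta\sqrt{b/\log q}\ \Big|\ \mathcal D_n\Big).
\end{aligned}
$$

### 2.2 Size

Our main result bounds the size distortion in terms of these errors and $\delta_n\equiv(B_n^2\log^5(qb)/b)^{1/4}$.

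**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold. There is a constant $C$ depending only on $(\underline\sigma,\bar\sigma,K)$ such that, for any $\eta,\epsilon>0$, almost surely*

$$
\big|P(T_n>\hat c_n\mid\mathcal G_n)-\alpha\big|\le C(\delta_n+\eta)+\epsilon+r_{1n}(\eta)+P(r_{2n}(\eta)>\epsilon\mid\mathcal G_n).\tag{1}
$$

*In particular:*

*(i) If $\delta_n$, $r_{1n}(\eta)$ and $r_{2n}(\eta)$ are $o_P(1)$ for every $\eta>0$, then $P(T_n>\hat c_n)\to\alpha$.*

*(ii) If $\delta_n$, $r_{1n}(\eta)$ and $P(r_{2n}(\eta)>\epsilon\mid\mathcal G_n)$ tend to zero almost surely for all $\eta,\epsilon>0$, then $P(T_n>\hat c_n\mid\mathcal G_n)\to\alpha$ almost surely.*

Parts (i) and (ii) are the two conclusions of Lemma A.5.1 in HKSW, and they contain their Proposition 4.1.

**Remark 2.1.** Our conditions differ from Assumptions A.5.1–A.5.5 of HKSW in two places. First, they bound the fourth moments by $\bar\sigma^2B_n$, which implies our bound because $B_n\ge1$. Second, their i.i.d. weights have the form $\omega_{i,1}+\omega_{i,2}$, with $\omega_{i,1}$ centered normal and $|\omega_{i,2}|\le3$.

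They leave the unit variance of these weights implicit. All their examples satisfy it, and it cannot be omitted, as $\omega_i\equiv0$ shows. With unit variance, $\omega_{i,1}$ has standard deviation at most $4$ and $|\omega_i-E\omega_i|\le|\omega_{i,1}|+6$. Assumption 2.2(ii) then holds with $K=20$, whether or not the two components are independent. ∎

## 3 Gaussian Comparison

The proof of Theorem 2.1 applies the following inequality twice, once to the statistic and once to its bootstrap analogue.

**Proposition 3.1.** *Let $X_1,\dots,X_b\in\mathbb R^m$ be independent, let $S\equiv\sum_iX_i$, and let $G\sim N(0,\Sigma)$. Suppose that for some $\kappa\ge1$ and $\ell\ge\max\{1,\log m\}$:*

*(a) $E[e^{\|X_i\|^2}]\le\kappa$ for every $i$;*

*(b) $\sum_iE[X_{ij}^4e^{\|X_i\|^2}]\le\kappa\ell$ for every $j$;*

*(c) $\|E[S]\|\le\kappa\ell$ and $\|\mathrm{Var}\{S\}-\Sigma\|\le\kappa\ell$.*

*Then there is a $C$ depending only on $\kappa$ such that, for all $y\in\mathbb R^m$,*

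$$
P(G\le y-C\ell)-7e^{-\ell}\ \le\ P(S\le y)\ \le\ P(G\le y+C\ell)+7e^{-\ell}.
$$

The proposition needs no lower bound on any variance. Variances matter only afterwards, when we ask whether a shift of order $\ell$ is negligible for $G$. In our application $\ell=\log(qb)$. After rescaling, the coordinates of $G$ have standard deviation at least of order $\ell^{3/2}/\delta_n$. Their maximum then has density $O(\delta_n/\ell)$, so the shift costs $O(\delta_n)$.

In the proof, the indicator of $\{x\le0\}$ is replaced by the logit probability of an outside option. We define

$$
f(x)\equiv\frac1{1+\sum_{j=1}^me^{x_j}},\qquad p_j(x)\equiv e^{x_j}f(x),\qquad w_j\equiv-\partial_jf=p_jf,\qquad w\equiv\sum_{j=1}^m w_j .\tag{2}
$$

Note that $\sum_jp_j=1-f$ and $0<w\le1$. As a vector $R$ rotates from $G$ to $S$, we show that $E[f(R)]$ changes at a rate of at most $C\ell\,E[w(R)]+3e^{-\ell}$. Translating all coordinates of $R$ at speed $C\ell$ changes it at a rate of exactly $C\ell\,E[w(R)]$, with a sign that we choose. The two signs give the two inequalities.

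## 4 Summary

We have proved the size theorem of HKSW from calculus, elementary moment inequalities and Gaussian integration by parts. Relative to the proof through CCKK (2022):

- There is no iteration or recursion. We never bound the probability that a non-Gaussian sum lies near a threshold.
- There is no third moment matching and no Stein kernel.
- One inequality covers the statistic and all the bootstrap schemes. It requires neither a separate comparison of two Gaussian laws nor a decomposition of the weights.
- No maximal or anti-concentration inequality is imported. What we need of each is proved in a few lines.

The error $\delta_n$ in (1) is that of CCKK (2022). We do not attain the sharper Gaussian approximation rates of the 2026 literature, which the theorem does not require.

# Appendix

Section A.1 derives Theorem 2.1 from Proposition 3.1 and Lemmas A.2.2 and A.2.3. Section A.2 proves those results and does not use Section A.1. The value of $C$ may change between occurrences.

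## A.1 Proofs for Section 2

*Proof of Theorem 2.1.* To prove (1), we work conditionally on $\mathcal G_n$ and write $B=B_n$, $\delta=\delta_n$ and $\ell\equiv\log(qb)$. Constants depend only on $(\underline\sigma,\bar\sigma,K)$. We may assume $\delta\le1/(8K)$, since otherwise (1) holds with $C=8K$. Then $b\ge\ell^5/\delta^4>2$, and so

$$
1\le\log(2q)\le\ell\le b,\qquad e^{-\ell}\le1/b\le\delta .
$$

Replace each $\psi_i$ by $(\psi_i,-\psi_i)\in\mathbb R^m$, where $m=2q$. This preserves norms and Assumption 2.1. For vectors of this form, $\|x\|\le t$ is equivalent to $x\le t$. We rescale by $\lambda\equiv\delta/(B\ell)$, which satisfies

$$
\lambda^2b=\ell^3/\delta^2,\qquad \lambda^4bB^2=\ell .\tag{A.1}
$$

Let $\Sigma\equiv\lambda^2\sum_iE[\psi_i\psi_i^\top]$, $G\sim N(0,\Sigma)$ and $H(t)\equiv P(\|G\|\le t)$. Every coordinate of $G$ has standard deviation at least $\underline\sigma\lambda\sqrt b$. By Lemma A.2.3, $H$ is Lipschitz with constant $C\sqrt{\log q}/(\lambda\sqrt b)$. Hence (A.1) gives, for all $t$,

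$$
H(t+\ell)-H(t)\le C\delta,\qquad H\big(t+\lambda\eta\sqrt{b/\log q}\big)-H(t)\le C\eta .\tag{A.2}
$$

**Step 1: The statistic.** Let $X_i\equiv\lambda\psi_i1\{\|\psi_i\|\le2B\ell\}$ and $S\equiv\sum_iX_i$. Assumption 2.1, (A.1) and Markov's inequality give

$$
\|X_i\|\le2\delta,\qquad \sum_iE[X_{ij}^4]\le\sum_iE[(\lambda\psi_{ij})^4]\le\bar\sigma^2\ell,\qquad \sum_iP(X_i\ne\lambda\psi_i)\le2qb\,e^{-2\ell}=2e^{-\ell}.\tag{A.3}
$$

Thus conditions (a) and (b) of Proposition 3.1 hold. Since $2e^{-\ell}\le1$, Hölder's inequality and (A.3) yield

$$
\sum_iE|\lambda\psi_{ij}-X_{ij}|^k\le(\bar\sigma^2\ell)^{k/4}\le C\ell\qquad\text{for }k=1,2 .
$$

We have $E[\psi_i]=0$ and $\lambda^2\psi_i\psi_i^\top-X_iX_i^\top=(\lambda\psi_i-X_i)(\lambda\psi_i-X_i)^\top$. It follows that

$$
\max_j\sum_i|E[X_{ij}]|\le C\ell,\qquad \Big\|\sum_iE[X_iX_i^\top]-\Sigma\Big\|\le C\ell .\tag{A.4}
$$

As $\|X_i\|\le1$, the first bound also gives $\|\sum_iE[X_i]E[X_i]^\top\|\le C\ell$, so condition (c) holds.

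Proposition 3.1 and (A.2) now show that $\sup_t|P(\|S\|\le t)-H(t)|\le C\delta$. Moreover, $\lambda T_n$ is within $\lambda\eta\sqrt{b/\log q}$ of $\|S\|$ except with probability $2e^{-\ell}+r_{1n}(\eta)$. Using (A.2) again,

$$
\sup_t|P(\lambda T_n\le t)-H(t)|\le C(\delta+\eta)+r_{1n}(\eta)\equiv a_1 .\tag{A.5}
$$

**Step 2: The bootstrap.** For $1\le j,k\le m$, consider the sums

$$
\sum_iX_{ij}X_{ik},\qquad \sum_iX_{ij}^4,\qquad \sum_i\sqrt{\ell/b}\,X_{ij}.
$$

There are at most $3m^2\le3e^{2\ell}$ of them. By (A.3), each has independent terms bounded by one whose second moments add up to at most $C\ell$. Lemma A.2.2, Markov's inequality and a union bound show that, with probability at least $1-e^{-\ell}$, all of them are within $C\ell$ of their means.

Let $A$ be the event that this occurs and that $X_i=\lambda\psi_i$ for all $i$. Then $P(A^c)\le3e^{-\ell}\le3\delta$. By (A.3) and (A.4), on $A$ we have

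$$
\Big\|\sum_iX_iX_i^\top-\Sigma\Big\|\le C\ell,\qquad \max_j\sum_iX_{ij}^4\le C\ell,\qquad \|S\|^2/b\le C\ell .
$$

Set $U_i\equiv X_i-S/b$. Then $\sum_iU_i=0$ and $\sum_iU_iU_i^\top=\sum_iX_iX_i^\top-SS^\top/b$. Convexity gives $\sum_iU_{ij}^4\le16\sum_iX_{ij}^4$. Therefore, on $A$,

$$
\|U_i\|\le4\delta\le\frac1{2K},\qquad \max_j\sum_iU_{ij}^4\le C\ell,\qquad \Big\|\sum_iU_iU_i^\top-\Sigma\Big\|\le C\ell .\tag{A.6}
$$

Given $\mathcal D_n$, the vector $\sum_i\omega_iU_i$ is distributed as a sum of $b$ independent mean zero vectors $X_i^*$ whose variances add up to $\sum_iU_iU_i^\top$. Under Assumption 2.2(i), take the $X_i^*$ to be uniform draws from $U_1,\dots,U_b$. Under Assumption 2.2(ii), take $X_i^*=\xi_iU_i$ with $\xi_i\equiv\omega_i-E\omega_i$, and note that $E[(1+\xi_i^4)e^{\xi_i^2/(4K^2)}]\le C$.

In both cases, (A.6) verifies conditions (a)–(c) for the $X_i^*$ with the same $\Sigma$ as before. Also, on $A$, the statistic $\lambda T_n^*$ differs from $\|\sum_i\omega_iU_i\|$ by at most $\lambda\|\sum_i\omega_i(e_i-\bar e)\|$. Proposition 3.1 and (A.2) thus show that, on $A'\equiv A\cap\{r_{2n}(\eta)\le\epsilon\}$,

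$$
\sup_t|P(\lambda T_n^*\le t\mid\mathcal D_n)-H(t)|\le C(\delta+\eta)+\epsilon\equiv a_2 .\tag{A.7}
$$

**Step 3: The critical value.** Recall that $H$ is continuous. Evaluating (A.7) at $t=\lambda\hat c_n$ and as $t\uparrow\lambda\hat c_n$ gives $|H(\lambda\hat c_n)-(1-\alpha)|\le a_2$ on $A'$. Let $V\equiv H(\lambda T_n)$. Because $H$ is nondecreasing, on $A'$ we have

$$
V<1-\alpha-a_2\ \Longrightarrow\ T_n\le\hat c_n\ \Longrightarrow\ V\le1-\alpha+a_2 .
$$

For $u\in(0,1)$, the set $\{t:H(t)\le u\}$ is a half-line $(-\infty,t_u]$ with $H(t_u)=u$. Hence (A.5) gives $|P(V\le u)-u|\le a_1$. Taking left limits gives the same bound for $P(V<u)$. We conclude that

$$
|P(T_n\le\hat c_n)-(1-\alpha)|\le a_1+a_2+1-P(A'),
$$

where the corresponding side is trivial if $1-\alpha\pm a_2\notin(0,1)$. Since $1-P(A')\le3\delta+P(r_{2n}(\eta)>\epsilon)$, this proves (1).

**Step 4: Limits.** For part (ii), let $n\to\infty$ in (1), and then let $\eta,\epsilon\downarrow0$ along a sequence. For part (i), note that $P(r_{2n}(\eta)>\epsilon\mid\mathcal G_n)$ is $o_P(1)$ because its unconditional mean tends to zero. Since $\eta$ and $\epsilon$ are arbitrary, (1) shows that $P(T_n>\hat c_n\mid\mathcal G_n)\to\alpha$ in probability. Bounded convergence completes the proof. ∎

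## A.2 Proofs for Section 3

We use Gaussian integration by parts in the following form. If $G\sim N(0,\Sigma)$, with $\Sigma$ possibly singular, and $g$ is continuously differentiable with bounded gradient, then $E[G_jg(G)]=\sum_k\Sigma_{jk}E[\partial_kg(G)]$.

*Proof of Proposition 3.1.* Constants depend only on $\kappa$. Let $\tilde X_i$ be a copy of $X_i$, and take $G$, the $X_i$ and the $\tilde X_i$ to be mutually independent. Define

$$
D_i\equiv X_i-\tilde X_i,\qquad N_i\equiv e^{\|X_i\|^2+\|\tilde X_i\|^2},\qquad \hat\Sigma\equiv\frac12\sum_iD_iD_i^\top .
$$

Then $E[\hat\Sigma]=\mathrm{Var}\{S\}$. Since $D_{ij}^4\le8X_{ij}^4+8\tilde X_{ij}^4$, conditions (a) and (b) give

$$
\sum_iE[D_{ij}^4N_i]\le16\kappa^2\ell\qquad\text{for every }j.\tag{A.8}
$$

Fix $\theta\in[0,\pi/2]$ and $v\in\mathbb R^m$. Write $s=\sin\theta$, $c=\cos\theta$ and $R\equiv sS+cG+v$. Steps 1 and 2 show that, for some $C_1$ depending only on $\kappa$,

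$$
\big|E[(cS-sG)^\top\nabla f(R)]\big|\le C_1\ell\,E[w(R)]+3e^{-\ell}.\tag{A.9}
$$

**Step 1: Integration by parts for the sum.** The vector $R_i\equiv R-sX_i$ is independent of $(X_i,\tilde X_i)$. For $\tau\in[0,1]$, let

$$
g_i(\tau)\equiv D_i^\top\nabla f\big(R_i+s(1-\tau)X_i+s\tau\tilde X_i\big).
$$

Exchanging $X_i$ and $\tilde X_i$ turns $g_i(\tau)$ into $-g_i(1-\tau)$. Hence $E[g_i(1)]=-E[g_i(0)]$ and $E[g_i'(1)]=E[g_i'(0)]$. The trapezoidal rule for $\int_0^1g_i'$ states that

$$
\Big|g_i(1)-g_i(0)-\tfrac12\big(g_i'(0)+g_i'(1)\big)\Big|\le\tfrac1{12}\sup_\tau|g_i'''(\tau)| .
$$

By Lemma A.2.1(i) and (iii) and the inequality $3t\le t^2+9/4$, the right side is at most $C\sum_jw_j(R_i)D_{ij}^4N_i$. Taking expectations gives

$$
\big|E[g_i(0)]+\tfrac12E[g_i'(0)]\big|\le C\sum_jE[w_j(R_i)]\,E[D_{ij}^4N_i].\tag{A.10}
$$

We may replace $R_i$ by $R$ on the right at the cost of a constant. Indeed, Lemma A.2.1(i), independence, Jensen's inequality and (a) give

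$$
E[w_j(R)]\ge E[w_j(R_i)]\,E[e^{-3\|X_i\|}]\ge\frac{E[w_j(R_i)]}{e^{9/4}\kappa}.
$$

On the left of (A.10), $g_i'(0)=-sD_i^\top\nabla^2f(R)D_i$. Also $E[g_i(0)]=E[(X_i-E[X_i])^\top\nabla f(R)]$, because $\tilde X_i$ is independent of $R$. Summing (A.10) over $i$ and using (A.8), we obtain

$$
\big|E[(S-E[S])^\top\nabla f(R)]-s\,E\langle\hat\Sigma,\nabla^2f(R)\rangle\big|\le C\ell\,E[w(R)].\tag{A.11}
$$

**Step 2: Comparing covariances.** Gaussian integration by parts gives $E[G^\top\nabla f(R)]=c\,E\langle\Sigma,\nabla^2f(R)\rangle$. Condition (c) gives $|E[S]^\top\nabla f|\le\kappa\ell w$. Set $\Delta\equiv\|\hat\Sigma-\Sigma\|$. Combining these two facts with (A.11) and Lemma A.2.1(ii) yields

$$
\big|E[(cS-sG)^\top\nabla f(R)]\big|\le C\ell\,E[w(R)]+3E[\Delta\,w(R)].\tag{A.12}
$$

For fixed $j,k$, the variables $Y_i=D_{ij}D_{ik}/2$ satisfy $e^{|Y_i|}\le N_i$ and $Y_i^2\le(D_{ij}^4+D_{ik}^4)/8$. By (A.8), Lemma A.2.2 applies to them with $\gamma=4\kappa^2\ell$. Summing over $j,k$ and using (c),

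$$
E[e^\Delta]\le e^{\kappa\ell}\cdot2m^2e^{4\kappa^2\ell}\le e^{8\kappa^2\ell}.
$$

Since $0<w\le1$, we have $\Delta w\le9\kappa^2\ell w+e^{\Delta-9\kappa^2\ell}$. Therefore $E[\Delta\,w(R)]\le9\kappa^2\ell\,E[w(R)]+e^{-\ell}$, and (A.9) follows from (A.12).

**Step 3: Moving the threshold.** For $z\in\mathbb R^m$, define

$$
R_\theta^\pm\equiv S\sin\theta+G\cos\theta-z\pm C_1\ell\theta .
$$

Because $\nabla f$ is bounded, we may differentiate under the expectation:

$$
\frac{d}{d\theta}E[f(R_\theta^\pm)]=E\big[(S\cos\theta-G\sin\theta)^\top\nabla f(R_\theta^\pm)\big]\mp C_1\ell\,E[w(R_\theta^\pm)].
$$

By (A.9), this derivative is at most $3e^{-\ell}$ along $R^+_\theta$ and at least $-3e^{-\ell}$ along $R^-_\theta$. Let $h\equiv C_1\ell\pi/2$. Integrating over $[0,\pi/2]$ gives

$$
E[f(S-z+h)]-5e^{-\ell}\le E[f(G-z)]\le E[f(S-z-h)]+5e^{-\ell}.
$$

Take $z=y+h+2\ell$ in the first inequality and $z=y-h-\ell$ in the second. Lemma A.2.1(iv) then yields

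$$
P(G\le y-h-3\ell)-7e^{-\ell}\le P(S\le y)\le P(G\le y+h+3\ell)+7e^{-\ell},
$$

which is the claim. ∎

**Lemma A.2.1.** *For all $x,u\in\mathbb R^m$, the functions in (2) satisfy:*

*(i) $w_j(x+u)\le e^{3\|u\|}w_j(x)$;*

*(ii) $\sum_{j,k}|\partial_j\partial_kf(x)|\le3w(x)$;*

*(iii) $|\partial_u^4f(x)|\le75\sum_jw_j(x)u_j^4$, where $\partial_u\equiv\sum_ju_j\partial_j$;*

*(iv) $1\{x\le-2\ell\}-e^{-\ell}\le f(x)\le1\{x\le\ell\}+e^{-\ell}$ whenever $\ell\ge\log m$.*

*Proof.* Part (i) follows from $w_j=e^{x_j}f^2$ and $f(x+u)\le e^{\|u\|}f(x)$. Part (ii) follows from $\partial_kw_j=w_j(1\{j=k\}-2p_k)$.

For (iii), let $\mu_r\equiv\sum_jp_ju_j^r$, so that $\partial_u^r(1/f)=\mu_r/f$ for $r\ge1$. Differentiating the reciprocal four times gives

$$
\partial_u^4f=f\cdot\big(-\mu_4+8\mu_1\mu_3+6\mu_2^2-36\mu_1^2\mu_2+24\mu_1^4\big).
$$

Since $\sum_jp_j\le1$, Hölder's inequality gives $|\mu_r|\le\mu_4^{r/4}$ for $r\le4$. Thus $|\partial_u^4f|\le75f\mu_4$, which is (iii).

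For (iv), if $x\le-2\ell$ then $\sum_je^{x_j}\le e^{-\ell}$, so $f(x)\ge1-e^{-\ell}$. If some $x_j>\ell$, then $f(x)\le e^{-\ell}$. In the remaining cases the bounds follow from $0\le f\le1$. ∎

The last two lemmas are known, and we include proofs for completeness. The first is the usual Chernoff calculation. The second is a form of the inequality of Nazarov (2003); see Chernozhukov et al. (2017) and Lemma 3.1 of He and Cheng (2026).

**Lemma A.2.2.** *If $Y_1,\dots,Y_b$ are independent real random variables with $\sum_iE[Y_i^2e^{|Y_i|}]\le\gamma$, then $E[\exp|\sum_i(Y_i-E[Y_i])|]\le2e^\gamma$.*

*Proof.* The inequalities $e^t\le1+t+t^2e^{|t|}$ and $1+t\le e^t$ give $E[e^{\pm(Y_i-E[Y_i])}]\le\exp(E[Y_i^2e^{|Y_i|}])$. Multiply over $i$ and use $e^{|t|}\le e^t+e^{-t}$. ∎

**Lemma A.2.3.** *Let $G\in\mathbb R^m$ be centered Gaussian, with every coordinate having standard deviation at least $\sigma>0$. Then, for all $y\in\mathbb R^m$ and scalars $u\ge0$,*

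$$
P(G\le y+u)-P(G\le y)\le\frac u\sigma\sqrt{2\log(2m)}.
$$

*Proof.* Dividing each coordinate by its standard deviation turns the shift $u$ into shifts of at most $u/\sigma$. We may therefore assume unit variances and $\sigma=1$, so that $\Sigma_{jk}\le1$.

For $\beta>0$ and $t\in\mathbb R$, let $R\equiv\beta(G-y-t)$. Since $\partial_kp_j=p_j(1\{j=k\}-p_k)$, Gaussian integration by parts gives

$$
E[G_jp_j(R)]=\beta E\Big[p_j(R)\Big(1-\sum_k\Sigma_{jk}p_k(R)\Big)\Big]\ge\beta E[p_j(R)f(R)]=\beta E[w_j(R)].
$$

Summing over $j$, we find

$$
\frac d{dt}E[f(R)]=\beta E[w(R)]\le E\|G\|\le\sqrt{2\log(2m)}.
$$

The last inequality follows from $\exp(aE\|G\|)\le2me^{a^2/2}$ with $a=\sqrt{2\log(2m)}$. Now integrate over $t\in[0,u]$ and let $\beta\to\infty$. For each fixed $z$, we have $f(\beta(G-z))\to1\{G\le z\}$ almost surely, so bounded convergence gives the claim. ∎
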